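# Which Curves Are Support Vector Machine Tuning Paths?

Claude

*Autonomous unpublished manuscript*

## Abstract

As its cost parameter grows, the *support vector machine* (SVM) moves from a (possibly cropped) *mean difference* direction to the *hard margin* direction. This paper determines what it can do in between. A curve on the sphere is the path of the SVM direction for some separable dataset if and only if it is a polygon of angular diameter less than $\pi/2$. We give an exact formula for the infimum of the ratio of class diameter $D$ to class gap $G$ over the datasets with a given path. If the smaller class has $n_-$ points, the direction turns through a total angle of at most $\sqrt{\log(D/G)\log(n_-D/G)}$. Planar examples attain this bound asymptotically, including the constant. Under mild conditions, our construction realizes a prescribed path with $\log(D/G)$ within a constant factor of the best possible for the sample size. As an application we find, up to an absolute constant, how many values of the cost parameter are needed to approximate every SVM direction.

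## 1. Introduction

Soft margin SVM depends on a cost parameter $C$. Carmichael and Marron (2017) describe both ends of its range using the class sizes, the two class *diameter* $D$ and the *gap* $G$. Below
$$C_{\rm small}=\frac{2}{\max(n_+,n_-)D^2}$$
the SVM direction is the mean difference (MD), or a cropped MD if the classes are unbalanced. Above $C_{\rm large}=2/G^2$ it is the hard margin direction, which is the maximal data piling direction of the support vectors. They suggest that an analyst might try only the MD, one moderate $C$ and one large $C$.

We ask how far this description can be extended between the thresholds. The KKT conditions impose two constraints on the path of directions, one on a quadratic variation and one on length. Our main contribution is a converse. From a prescribed path we build a dataset whose SVM follows that path exactly, and whose parameters nearly meet the constraints (Theorems 1–3).

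In particular, the diameter and gap alone do not force simple behavior. With $D/G\le 1.01$, planar data can make the direction turn through a total angle of order $\sqrt{\log n_-}$. Three dimensional data can make it sweep a fixed spherical cap as finely as we like.

### 1.1 Motivating Example

Place eight negative points at the origin of $\mathbb R^2$. Place positive points at $(10,0)$, $(10,2)$, $(11,-3)$ and $(12,1)$, with multiplicities $1,1,2,4$. Then $G=10$ and $D=\sqrt{145}$. The KKT conditions of Section 3.1 give the following normal vectors, all with intercept $-1$.

| Range of $2/C$ | Normal vector | Angle to the horizontal |
|---|---|---|
| $[1080,\infty)$ | $C\,(90,0)$ | $0$ |
| $[474,500]$ | $C\,(42,-4)$ | $-5.4^\circ$ |
| $[204,214]$ | $C\,(20,2)$ | $+5.7^\circ$ |
| $(0,100]$ | $(0.2,0)$ | $0$ |

The MD and hard margin directions agree, yet SVM swings to both sides of them. As $C$ decreases, the clusters become slack vectors one at a time, and each pulls the direction toward itself. Each cluster lies a little further out than the previous one, which increases $D/G$. It must also counter the weight of all the previous ones, which increases the sample size. Section 3 finds the best exchange rate between these two costs.

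### 1.2 Related Literature

Hastie et al. (2004) show that the SVM solution is piecewise linear along its path. Gärtner et al. (2012) construct paths with exponentially many bends. Their result counts bends, whereas we determine which shapes occur and how far the direction travels.

Our upper bounds start from a known inequality. Lemma 5 is the screening ball of Wang et al. (2014) written in polar coordinates, and one of its consequences is the half space used by Ogawa et al. (2013). Shehu (2026) telescopes the same inequality to bound squared increments of a Tikhonov path. Used directly between the two thresholds, the ball bounds the total angle by $\frac12\log(C_{\rm large}/C_{\rm small})$. For balanced classes and fixed $D/G$ this has order $\log n_-$, while the correct order is $\sqrt{\log n_-}$.

Approximate paths are studied by Giesen et al. (2012), Mairal and Yu (2012) and Ndiaye et al. (2019). They bound the grid size needed for a given accuracy in objective value over a given parameter range. Theorem 9 concerns the direction over all $C>0$, and is sharp jointly in the accuracy, the sample size and $D/G$.

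For general convex objectives, Torralba (1996) and Bolte and Pauwels (2022) construct Tikhonov paths of infinite length. For gradient flow, Gupta et al. (2021) prove a $\sqrt{\log}$ law for path length on quadratics, and Durand-Cartagena and Lemenant (2019) prove an inverse theorem. We are not aware of an earlier inverse theorem for SVM paths.

## 2. Setup and Notation

### 2.1 Support Vector Machine

The data are points $\mathbf x_i\in\mathbb R^d$ with labels $y_i=\pm1$. The classes $I_\pm$ have sizes $n_+\ge n_-\ge1$, and repeated points are allowed (see Section 5.3 for general position). The diameter $D$ is the largest distance between points of opposite classes. The gap $G$ is the distance between the two convex hulls. All datasets in this paper are separable, so $0<G\le D$.

SVM fits $f(\mathbf x)=\mathbf w\cdot\mathbf x+b$ by minimizing
$$\tfrac12\|\mathbf w\|^2+C\sum_i\big(1-y_if(\mathbf x_i)\big)_+ .$$
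The optimal normal vector $\mathbf w(C)$ is unique. The *tuning path* is the curve $C\mapsto\mathbf w(C)/\|\mathbf w(C)\|$ on the unit sphere. We identify curves which differ only by an increasing change of parameter or by pauses.

### 2.2 Curves of Directions

A *polygon* is a continuous curve made of finitely many great circle arcs, called its sides. It may cross or retrace itself. For a curve $\mathbf u$, write $\gamma(s,t)$ for the angle between $\mathbf u(s)$ and $\mathbf u(t)$. Its *angular diameter* is $\Gamma=\sup\gamma(s,t)$, and it is *acute* if $\Gamma<\pi/2$.

**Definition.** The *length* and the *secant variation* of $\mathbf u$ are
$$\Lambda=\sup\sum_i\gamma(t_{i-1},t_i),\qquad V=\sup\sum_i\log\sec\gamma(t_{i-1},t_i).$$
The suprema are over finite increasing sequences, and $\log\sec\gamma=\infty$ for $\gamma\ge\pi/2$.

Since $\gamma^2/2\le\log\sec\gamma\le\gamma\tan\gamma$ for acute angles, $V$ behaves like a quadratic variation. Every acute curve has $V\le\Lambda\tan\Gamma$.

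Throughout, $n$ is an upper bound on $n_-$, and $S=\log n$. A positive sequence $a_n$ is *subpolynomial* if $|\log a_n|=o(\log n)$.

## 3. SVM Between the Small and Large $C$ Regimes

This section states the three main theorems and then proves them. The first one identifies all tuning paths.

**Theorem 1.** *A curve on the unit sphere of $\mathbb R^d$ is the tuning path of a dataset in $\mathbb R^d$ if and only if it is an acute polygon. Over all datasets with this path,*
$$\inf D/G=e^{V}.$$
*Both statements also hold if only balanced datasets are allowed.*

The second theorem brings in the sample size.

**Theorem 2.** *The tuning path of every dataset satisfies*
$$\Lambda\le\sqrt{\log\frac DG\cdot\log\frac{n_-D}{G}}. \tag{1}$$
*Conversely, let $R=R_n$ be subpolynomial. There are balanced datasets in $\mathbb R^2$ with $n_-\le n$, $\log(D/G)\le R$ and*
$$\Lambda=(1-o(1))\sqrt{R(R+\log n)}.$$

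The assumption on $R$ covers both fixed $D/G$ and $D/G$ polynomial in $n$.

For a path of length $\Lambda>0$, let $Q$ be the positive solution of $Q(Q+\log n)=\Lambda^2$. By Theorems 1 and 2, any dataset with this path and $n_-\le n$ has
$$\log(D/G)\ge\max(V,Q). \tag{2}$$
The third theorem shows that (2) is nearly attained for each individual path.

**Theorem 3.** *Fix $\Gamma_0<\pi/2$. Consider a sequence of polygons, in any dimensions, with $\Gamma\le\Gamma_0$. Suppose their lengths and shortest side lengths are subpolynomial. For large $n$, the $n$th polygon is the tuning path of a balanced dataset with $n_-\le n$ and*
$$\log(D/G)\le c(\Gamma_0)\max(V,Q).$$
*If $\Lambda=o(\log n)$, the right side can be replaced by $(1+o(1))(V+Q)$.*

### 3.1 KKT Conditions

The pair $(\mathbf w,b)$ is optimal if and only if there are weights $\beta_i\in[0,1]$ such that
$$\mathbf w=C\sum_i\beta_iy_i\mathbf x_i,\qquad \sum_{i\in I_+}\beta_i=\sum_{i\in I_-}\beta_i=:m, \tag{3}$$
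$$y_if(\mathbf x_i)<1\implies\beta_i=1,\qquad y_if(\mathbf x_i)>1\implies\beta_i=0. \tag{4}$$
Here $m>0$, since otherwise $\mathbf w=0$ and $y_ib\ge1$ for all $i$. The vector $\mathbf w/(Cm)$ joins the two convex hulls, so
$$0<CmG\le\|\mathbf w\|\le Cn_-D. \tag{5}$$

### 3.2 Proofs for the Upper Bounds

We need a slight sharpening of the thresholds of Carmichael and Marron (2017).

**Lemma 4.** *The vector $\mathbf w(C)/C$ is the same for all $C$ with $\|\mathbf w(C)\|<2/D$. For $C\ge2/G^2$, the vector $\mathbf w(C)$ is constant and has norm $2/G$.*

*Proof.* If each class contains a point with $y_if(\mathbf x_i)\ge1$, then $\|\mathbf w\|D\ge2$. Hence when $\|\mathbf w\|<2/D$ one class has all its weights equal to one, which forces $m=n_-$.

Let $\beta_i'\in[0,1]$ be any weights with both class totals equal to $n_-$. By (4), $\sum_i(\beta_i'-\beta_i)(y_if(\mathbf x_i)-1)\ge0$. This says $\mathbf w\cdot(\sum_i\beta_i'y_i\mathbf x_i-\mathbf w/C)\ge0$. Thus $\mathbf w/C$ is the shortest vector in a convex set that does not depend on $C$.

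For the second claim, let $\mathbf c_\pm$ be nearest points of the hulls, with convex coefficients $\lambda_i$. The hard margin solution $2(\mathbf c_+-\mathbf c_-)/G^2$ satisfies (3) and (4) with $\beta_i=2\lambda_i/(CG^2)\le1$. ∎

**Lemma 5.** *Let $C<C'$, and let $\gamma$ be the angle between $\mathbf w=\mathbf w(C)$ and $\mathbf w'=\mathbf w(C')$. Put*
$$p=\log\frac{\|\mathbf w'\|}{\|\mathbf w\|},\qquad q=\log\frac{C'}{C}-p .$$
*Then $p,q\ge0$, $\ \log\sec\gamma\le p$, and $\gamma^2\le pq$.*

*Proof.* By (4), $(\beta_i-\beta_i')\,y_i\,(f(\mathbf x_i)-f'(\mathbf x_i))\le0$ for each $i$. When we sum over $i$ the intercepts cancel by (3), leaving $(\mathbf w/C-\mathbf w'/C')\cdot(\mathbf w-\mathbf w')\le0$. Equivalently,
$$\cos\gamma\ge\frac{e^p+e^q}{1+e^{p+q}}. \tag{6}$$
As $\cos\gamma\le1$, we get $(e^p-1)(e^q-1)\ge0$. Since $p+q>0$, both $p$ and $q$ are nonnegative. The right side of (6) is then at least $e^{-p}$. Finally, (6) rearranges to
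$$\tan^2(\gamma/2)\le\tanh(p/2)\tanh(q/2),$$
which gives $\gamma^2\le pq$. ∎

*Proof of (1) and of necessity in Theorem 1.* Lemma 5 shows that $\mathbf w(C)$ is continuous. Assign each point to one of three cases: $\beta_i=1$ and $y_if(\mathbf x_i)\le1$; $\ y_if(\mathbf x_i)=1$; or $\beta_i=0$ and $y_if(\mathbf x_i)\ge1$. For each assignment the KKT conditions are linear in $(C,\mathbf w,b,C\beta)$. So $\mathbf w(C)$ is piecewise affine with finitely many pieces, and the path is a polygon.

Let $C_1=2/G^2$, and let $C_0\le C_1$ be the first $C$ with $\|\mathbf w(C)\|=2/D$. By Lemma 4 the direction moves only on $[C_0,C_1]$. Apply Lemma 5 to each step of a partition of this interval. The sums telescope, and (5) gives
$$\sum_ip_i=\log\frac DG,\qquad \sum_iq_i=\log\frac{C_1}{\|\mathbf w(C_1)\|}+\log\frac{\|\mathbf w(C_0)\|}{C_0}\le\log\frac{n_-D}{G}.$$
The first identity gives $V\le\log(D/G)$, so the path is acute. Cauchy–Schwarz applied to $\sum_i\sqrt{p_iq_i}$ gives (1). ∎

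### 3.3 Data with a Prescribed Path

Fix an acute polygon with $\Lambda>0$. Parameterize it by arc length as $\mathbf u:[0,\Lambda]\to\mathbb R^d$, starting from the end intended for large $C$. Fix an angle $\varphi\in(0,\pi/4]$ with $\varphi+\Gamma<\pi/2$.

For each side we will place one cluster on the extension of that side, at angle $\varphi$ from its start. A small $\varphi$ saves diameter but requires more points. The distances of the clusters from the origin must make them enter in the right order, and they are set by a function of the following kind.

**Definition.** A function $E:[0,\Lambda]\to\mathbb R$ is *admissible* if $E(0)=0$ and, for all $s\le t$,
$$E(t)-E(s)\ge\max\Big\{(t-s)\tan\varphi,\ \log\frac{\cos\varphi}{\cos(\varphi+\gamma(s,t))}\Big\}. \tag{7}$$

**Lemma 6.** *Let $\Gamma\le\Gamma'<\pi/2-\varphi$ and $\kappa=\cos^2\Gamma/\cos^2(\varphi+\Gamma)$. Write $V(s)$ for the secant variation of $\mathbf u$ on $[0,s]$. The following functions are admissible:*
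$$E_1(s)=s\tan(\varphi+\Gamma'),\qquad E_2(s)=s\tan\varphi+\kappa V(s).$$

*Proof.* Let $g(\gamma)=\log(\cos\varphi/\cos(\varphi+\gamma))$ on $[0,\Gamma]$. We have $g(0)=0$, $g'\le\tan(\varphi+\Gamma')$ and $\gamma(s,t)\le t-s$. This proves the claim for $E_1$.

The ratio $\cos\gamma/\cos(\varphi+\gamma)$ increases with $\gamma$, so $g''(\gamma)=\sec^2(\varphi+\gamma)\le\kappa\sec^2\gamma$. Integrating twice gives $g(\gamma)\le\gamma\tan\varphi+\kappa\log\sec\gamma$. The claim for $E_2$ follows because $V(t)-V(s)\ge\log\sec\gamma(s,t)$. ∎

**Proposition 7.** *Let $E$ be admissible and $0<\delta\le1$. Let $B$ be the supremum minus the infimum of $s\cot\varphi-E(s)$ on $[0,\Lambda]$. Let $\theta$ be the minimum of $\varphi/4$, $\varphi^2/(6\Lambda)$ and the shortest side length. Then the polygon is the tuning path of a balanced dataset in $\mathbb R^d$ with*
$$\log\frac DG\le E(\Lambda)+\log\sec\varphi+\delta,\qquad n_-\le\frac{32\Lambda^2}{\delta\theta^3}\,e^{B}.$$

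We first describe the data. Subdivide the sides so that the vertices are at $0=s_0<\dots<s_k=\Lambda$ and the side lengths $\theta_j=s_j-s_{j-1}$ satisfy
$$\theta\le\theta_j\le\theta^*:=\min\{\varphi/2,\ \varphi^2/(3\Lambda)\}.$$
Write $\mathbf u_j=\mathbf u(s_j)$. Let $\mathbf v_j$ be the unit vector reached from $\mathbf u_{j-1}$ by following side $j$ and its extension through angle $\varphi$. Then
$$\sin\varphi\ \mathbf u_j=\sin(\varphi-\theta_j)\,\mathbf u_{j-1}+\sin\theta_j\,\mathbf v_j .$$
For a positive integer $N_0$, set
$$\psi_0=N_0,\qquad\psi_j=\psi_{j-1}\frac{\sin\varphi}{\sin(\varphi-\theta_j)},\qquad\mathbf T_j=\psi_j\mathbf u_j .$$
Thus $\mathbf T_j-\mathbf T_{j-1}=(\psi_j\sin\theta_j/\sin\varphi)\,\mathbf v_j$. The intended size of cluster $j\ge1$ is
$$\nu_j=\psi_j\sin\theta_j\cot\varphi\ e^{-E(s_{j-1})}.$$
Appendix A chooses $N_0$ and numbers $0=\delta_0\le\dots\le\delta_k\le\delta$ so that each $N_j=\nu_je^{-\delta_j}$ is a positive integer. It also shows that $M=\sum_{j=0}^kN_j$ obeys the bound claimed for $n_-$.

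The negative class is $M$ copies of the origin. The positive class has $N_j$ copies of $\mathbf z_j$ for $0\le j\le k$, where $\mathbf z_0=\mathbf u_0$ and, for $j\ge1$,
$$\mathbf z_j=\frac{\mathbf T_j-\mathbf T_{j-1}}{N_j}=h_j\mathbf v_j,\qquad h_j=\frac{e^{E(s_{j-1})+\delta_j}}{\cos\varphi}.$$
In particular $\mathbf T_j=\sum_{i\le j}N_i\mathbf z_i$. The next lemma says that, seen from any direction on side $j$, cluster $j$ separates the earlier clusters from the later ones.

**Lemma 8.** *Let $j\ge1$ and $s\in[s_{j-1},s_j]$, or let $j=0$ and $s=0$. Then*
$$\mathbf u(s)\cdot\mathbf z_i\le\mathbf u(s)\cdot\mathbf z_j\quad(i<j),\qquad\mathbf u(s)\cdot\mathbf z_l\ge\mathbf u(s)\cdot\mathbf z_j\quad(l>j).$$

*Proof.* Let $l>j$. The angle between $\mathbf u(s)$ and $\mathbf v_l$ is at most $\varphi+\gamma(s,s_{l-1})$. By (7),
$$\mathbf u(s)\cdot\mathbf z_l\ge e^{E(s_{l-1})+\delta_l}\,\frac{\cos(\varphi+\gamma(s,s_{l-1}))}{\cos\varphi}\ge e^{E(s)+\delta_l}. \tag{8}$$
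This settles the case $j=0$, where $\mathbf u(0)\cdot\mathbf z_0=1$.

For $j\ge1$ put $\tau=s-s_{j-1}$. On $[0,\varphi]$ the function $\log\cos$ is Lipschitz with constant $\tan\varphi$. Using (7) again,
$$1\le\mathbf u(s)\cdot\mathbf z_j=h_j\cos(\varphi-\tau)\le e^{E(s_{j-1})+\tau\tan\varphi+\delta_j}\le e^{E(s)+\delta_j}. \tag{9}$$
Together, (8) and (9) prove the claim for $l>j$. The first inequality in (9) proves it for $i=0$.

Now let $1\le i<j$ and $\sigma=s_{j-1}-s_{i-1}$. By the triangle inequality, the angle between $\mathbf u(s)$ and $\mathbf v_i$ is at least $(\varphi-\tau-\sigma)_+$. The Lipschitz bound and (7) give
$$\mathbf u(s)\cdot\mathbf z_i\le h_ie^{\sigma\tan\varphi}\cos(\varphi-\tau)\le h_j\cos(\varphi-\tau).\qquad∎$$

*Proof of Proposition 7.* Put $\mathbf T_{-1}=0$. Take $0\le j\le k$ and $t\in[0,1]$, with $t>0$ if $j=0$. Define
$$\mathbf T=(1-t)\mathbf T_{j-1}+t\mathbf T_j,\qquad C=\frac{2}{\mathbf T\cdot\mathbf z_j},\qquad\mathbf w=C\mathbf T,\qquad b=-1 .$$
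Give weight $1$ to the points of clusters before $j$, weight $t$ to those of cluster $j$, and weight $0$ to the remaining positive points. Divide the same total weight equally among the negative points. Then (3) holds. The negative points and cluster $j$ have $y_if(\mathbf x_i)=1$, and Lemma 8 gives (4) for the other clusters. Hence $\mathbf w=\mathbf w(C)$.

At $t=1$, the same weights show that $\mathbf w(C)=C\mathbf T_j$ whenever
$$\mathbf T_j\cdot\mathbf z_j\le2/C\le\mathbf T_j\cdot\mathbf z_{j+1},$$
with no upper limit when $j=k$. This follows from Lemma 8 at $s=s_j$, applied with index $j$ and, if $j<k$, with index $j+1$.

For each $j$ the quantity $2/C=\mathbf T\cdot\mathbf z_j$ increases with $t$. These solutions therefore cover all values of $2/C$ from $0$ to $\infty$, in order. The direction equals $\mathbf u_0$ during stage $0$, traverses side $j$ during stage $j$, and may pause at the vertices.

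Finally, $\mathbf u_0\cdot\mathbf z_j\ge1$ for all $j$ and $\mathbf z_0=\mathbf u_0$, so $G=1$. Also $D=\max_jh_j\le e^{E(\Lambda)+\delta}\sec\varphi$. ∎

### 3.4 Proofs for the Lower Bounds

*Proof of sufficiency in Theorem 1.* A constant path is realized by one point in each class, with $D=G$. For any other acute polygon, apply Proposition 7 with $E_2$ and let $\varphi,\delta\to0$. Then $\kappa\to1$, so the bound on $\log(D/G)$ tends to $V$. ∎

In the next two proofs $\Lambda$, $\varphi$, $\delta$ and the shortest side length are all subpolynomial. Proposition 7 then gives $n_-\le n^{o(1)}e^B$. We also use $\log\sec\varphi\le\frac12\tan^2\varphi$.

*Proof of the converse in Theorem 2.* Fix $\eta\in(0,1)$ and put
$$\tan\varphi=\sqrt{\frac R{R+S}},\qquad\Lambda=(1-\eta)\sqrt{R(R+S)},\qquad\delta=\min(1,\eta R/3).$$
Then $\Lambda\tan\varphi=(1-\eta)R$ and $\Lambda(\cot\varphi-\tan\varphi)=(1-\eta)S$.

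Take the polygon on the unit circle that runs back and forth along a single arc, with $\lceil4\Lambda^2/\delta+4\Lambda\rceil$ equal sides and total length $\Lambda$. It has $\Gamma\le1/4$ and $4\Lambda\Gamma\le\delta$. Since $\varphi+\Gamma\le\pi/3$,
$$0\le\Lambda\tan(\varphi+\Gamma)-\Lambda\tan\varphi\le4\Lambda\Gamma\le\delta .$$
Use $E_1$ with $\Gamma'=\Gamma$. Then $B\le(1-\eta)S+1$, so
$$n_-\le n^{1-\eta+o(1)},\qquad\log\frac DG\le(1-\eta)R+2\delta+\frac R{2S}<R \tag{10}$$
for large $n$. Let $\eta\to0$ slowly. ∎

*Proof of Theorem 3.* Fix $\eta\in(0,1/2]$ and a small constant $c_0=c_0(\Gamma_0,\eta)\in(0,\eta]$. Note that $Q\le\Lambda$, so $Q\ge\Lambda^2/(S+\Lambda)$.

Suppose first that $\Lambda\le c_0S$. Use $E_2$ with
$$\tan\varphi=\frac{\Lambda}{(1-\eta)S},\qquad\delta=\frac{\Lambda^2}{S^2}.$$
If $c_0$ is small enough, then $\varphi\le\pi/4$, $\varphi+\Gamma_0<\pi/2$, $\kappa\le1+\eta$ and $\kappa V\le\kappa\Lambda\tan\Gamma_0\le\eta S/2$. Hence $B\le\Lambda\cot\varphi+\kappa V\le(1-\eta/2)S$, and $n_-\le n$ for large $n$. Moreover,
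$$\log\frac DG\le\frac{\Lambda^2}{(1-\eta)S}+(1+\eta)V+O\Big(\frac{\Lambda^2}{S^2}\Big)\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)(Q+V).$$
Letting $\eta\to0$ slowly proves the second assertion. Taking $\eta=1/2$ proves the first when $\Lambda\le c_0S$.

If $\Lambda>c_0S$, use $E_1$ with $\Gamma'=\Gamma_0$ and $\varphi=\pi/4-\Gamma_0/2$. Then $E_1(s)=s\cot\varphi$, so $B=0$. With $\delta=1$ we get $\log(D/G)\le\Lambda\cot\varphi+2$. This is $O(Q)$, because $Q\ge c_0\Lambda/(1+c_0)$ and $\Lambda\to\infty$. ∎

## 4. Summary of Path Regimes

By (5) and Lemma 4, the SVM direction is constant for $C\le2/(n_-D^2)$. So the larger class size in $C_{\rm small}$ can be replaced by the smaller one.

Neither threshold admits a better constant. To see this, put $n$ negative points at the origin, one positive point at $(1,0)$, and $n-1$ positive points at $(1,\tau)$. The KKT conditions hold with $\mathbf w=C(1+t,\,t\tau)$ and $2/C=1+t(1+\tau^2)$, for $0\le t\le n-1$. The direction thus moves throughout an interval of $C$ whose endpoints approach the two thresholds as $\tau\to0$.

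Between the thresholds, any two directions are within angle $\arccos(G/D)$ of each other, but the distance traveled can be much larger. Under a fixed bound $D/G\le e^R$, its worst case is asymptotically $\sqrt{R\log n}$. Under a bound $D/G\le n^a$, it is asymptotically $\sqrt{a(1+a)}\,\log n$.

## 5. Applications

In this section $c\ge1$ denotes the constant of Theorem 3 for $\Gamma_0=1/2$.

### 5.1 Size of a Tuning Grid

Let $K(\varepsilon)$ be the least number of values of $C$ such that every SVM direction is within angle $\varepsilon$ of the direction at one of them. These values may be chosen with full knowledge of the data.

**Theorem 9.** *Put*
$$K^*=\min\Big\{\frac R{\varepsilon^2},\ \frac{\sqrt{R(R+\log n)}}{\varepsilon}\Big\}.$$
*Every dataset with $n_-\le n$ and $\log(D/G)\le R$ has $K(\varepsilon)\le1+2K^*$. If $R$ is subpolynomial and $0<\varepsilon=\varepsilon_n\le1/20$, then for large $n$ some such dataset has $K(\varepsilon)\ge K^*/(320c)$.*

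*Proof.* Walk along the path, starting with a grid point. Add another each time the angle to the latest grid point reaches $\varepsilon$. Each addition uses at least $\varepsilon$ of the length and $\varepsilon^2/2$ of the secant variation. Theorems 1 and 2 now give the upper bound.

For the lower bound put
$$a=\max\Big\{5\varepsilon,\ \tfrac14\sqrt{R/(R+S)}\Big\}\le\tfrac14,\qquad J=\Big\lfloor\frac R{8ca^2}\Big\rfloor .$$
If $J=0$ and $n$ is large, then $a=5\varepsilon$ and $K^*<200c$, so the claim is trivial.

Otherwise take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_J$. Consider the polygon which, for each $j\ge1$ in turn, moves from $\mathbf e_0$ through angle $a$ toward $\mathbf e_j$ and returns. It has
$$\Gamma\le2a,\qquad V\le2Ja\tan2a\le5Ja^2\le\frac Rc,\qquad\Lambda=2Ja\le\frac{\sqrt{R(R+S)}}{c}.$$
The last inequality gives $Q\le R/c$. By Theorem 3, this polygon is a tuning path with $n_-\le n$ and $\log(D/G)\le R$.

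The outer halves of different spokes are at least $a/2>2\varepsilon$ apart. A cap of radius $\varepsilon$ therefore meets at most one of them, in an arc of length at most $2\varepsilon$. Hence
$$K(\varepsilon)\ge\frac{Ja}{4\varepsilon}\ge\frac{R}{64ca\varepsilon}\ge\frac{K^*}{320c}.\qquad∎$$

At fixed accuracy, the worst case number of distinct directions is thus of order $1+\log(D/G)$, however large the sample. Trying only a few values of $C$ is justified when $D/G$ is moderate, but not in general. Lemma 5 also says how to choose them: it suffices that consecutive margins $1/\|\mathbf w\|$ have ratio at least $\cos\varepsilon$.

### 5.2 Limits of Tuning Paths

**Corollary 10.** *A continuous curve $\mathbf g$ on $[0,1]$ is a uniform limit of suitably parameterized tuning paths with $\limsup\log(D/G)\le R$ if and only if its secant variation is at most $R$.*

*Proof.* Each sum in the definition of $V$ passes to the limit, so Theorem 1 gives necessity. For sufficiency, apply Theorem 1 to finer and finer polygons inscribed in $\mathbf g$. Appendix B shows that inscribing increases neither $\Gamma$ nor $V$. ∎

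These limits include space filling curves, and Theorems 2 and 3 determine the sample size needed to approximate one.

**Corollary 11.** *For every $R>0$ there is a spherical cap in $\mathbb R^3$ with the following property. Among datasets with $\log(D/G)\le R$ whose path passes within $\varepsilon$ of every point of the cap, the least $n_-$ is $\exp(\Theta(\varepsilon^{-2}))$ as $\varepsilon\to0$.*

*Proof.* The Hilbert curve is a surjection $H:[0,1]\to[-1,1]^2$ with $\|H(s)-H(t)\|\le L|s-t|^{1/2}$ for an absolute constant $L$ (Sagan, 1994). Let $\mathbf g(t)$ be the unit vector along $(1,rH(t))$, where $r>0$ satisfies $rL\le1/2$ and $r^2L^2\le R/(2c)$. The image of $\mathbf g$ contains a cap, and $\gamma(s,t)\le rL|s-t|^{1/2}$. Since $\log\sec\gamma\le\gamma^2$ for $\gamma\le1/2$, its secant variation is at most $R/(2c)$.

Choose vertices along $\mathbf g$ by the walk in the proof of Theorem 9. The inscribed polygon passes within $\varepsilon$ of every point of the cap. It has at most $R/(c\varepsilon^2)$ sides, each of length $\varepsilon$. For $n=\lceil e^{R/\varepsilon^2}\rceil$ we get $Q\le\Lambda^2/S\le R/c$ and $V\le R/c$. Theorem 3 gives the upper bound.

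Conversely, the $\varepsilon$-neighborhood of a curve has area at most $4\pi\varepsilon^2(1+\Lambda/\varepsilon)$. Covering the cap forces $\Lambda=\Omega(1/\varepsilon)$. Then (1) gives $\log n_-\ge\Lambda^2/R-R=\Omega(\varepsilon^{-2})$. ∎

### 5.3 General Position and Random Samples

The repeated points in our examples are only a convenience. The vector $\mathbf w(C)$ depends continuously on the data, because the KKT conditions are closed, their solutions are locally bounded, and $\mathbf w(C)$ is unique. The length of a path is witnessed by finitely many values of $C$. So the lower bound in Theorem 2 survives small perturbations into general position, in the plane or in any higher dimension. It also survives sampling.

**Proposition 12.** *Fix $R>0$. There are pairs of absolutely continuous distributions on $\mathbb R^2$, depending on $n$, such that $n$ independent draws from each give $\log(D/G)\le R$ and $\Lambda/\sqrt{R\log n}\to1$ in probability.*

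*Proof.* Fix $\eta$ and take the dataset in (10), whose class size is $M\le n^{1-\eta/2}$ for large $n$. Draw $\mathbf X_1,\dots,\mathbf X_n$ uniformly with replacement from its positive class, and put $n$ negative points at the origin. As the classes are balanced, $b=-1$ minimizes the loss for every $\mathbf w$. The sample normal vector $\hat{\mathbf w}$ at cost $C'$ therefore minimizes
$$\tfrac12\|\mathbf w\|^2+C'\sum_i(2-\mathbf w\cdot\mathbf X_i)_+ .$$

For vertex $j$, let $C_j=2/(\mathbf T_j\cdot\mathbf z_j)$ and $\mathbf w_j=C_j\mathbf T_j$, and take $C'=C_jM/n$. Let $A=\{\mathbf z_0,\dots,\mathbf z_j\}$, which has sampling probability $P\ge1/M$. A subgradient of the sample objective at $\mathbf w_j$ is
$$\mathbf w_j-C'\sum_i\mathbf X_i\,1\{\mathbf X_i\in A\}.$$
It has mean zero and mean squared norm at most $C'^2nPD^2$. By strong convexity its norm bounds $\|\hat{\mathbf w}-\mathbf w_j\|$. Since $\|\mathbf w_j\|\ge C'nPG$, the expected angle between $\hat{\mathbf w}$ and $\mathbf w_j$ is at most $\pi e^R\sqrt{M/n}$.

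There are $n^{o(1)}$ vertices, so the sum of these angles tends to zero in probability. The sample path thus has length at least $(1-\eta)\sqrt{R\log n}-o_P(1)$. For each $n$ there are finitely many possible samples. Adding independent noise, uniform on a small enough disk, therefore preserves this bound and keeps $\log(D/G)\le R$. Let $\eta\to0$ slowly. The matching upper bound is (1). ∎

## 6. Discussion

### 6.1 Relation to the Cropped Mean Difference

Every direction in our construction is a cropped MD. The positive class has a single cluster on the margin while the direction moves, and its clusters gain weight in a fixed order without ever losing it. By Theorem 1, this simple mechanism reproduces the tuning path of every separable dataset. The repeated entry and exit of support vectors seen in Gärtner et al. (2012) produces no additional curves. By Theorem 2, it also gives no additional length to first order when $\log(D/G)$ is subpolynomial.

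### 6.2 Scope and Open Questions

The upper bounds do not involve the dimension, so they apply to kernel SVM with $D$ and $G$ measured in feature space. Our results concern the direction only, and say nothing about the intercept or the test error.

For $\Lambda=o(\log n)$, Theorem 3 places the optimal $\log(D/G)$ between $\max(V,Q)$ and $(1+o(1))(V+Q)$. These agree when either term dominates, and we have not found the exact value when the two are comparable. We also have not determined the range of $\log(D/G)$, beyond the subpolynomial one, for which (1) remains sharp.

## Appendix A. Cluster Sizes

We complete the choice of $N_0,\dots,N_k$ in Section 3.3. Let $F_-\le0\le F_+$ be the infimum and supremum of $s\cot\varphi-E(s)$, so that $B=F_+-F_-$.

We use $\sin x\ge0.9x$ on $[0,\pi/4]$. It gives
$$\cot(\varphi-\theta^*)-\cot\varphi=\frac{\sin\theta^*}{\sin\varphi\,\sin(\varphi-\theta^*)}\le\frac{3\theta^*}{\varphi^2}\le\frac1\Lambda .$$
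Since $\log(\psi_j/\psi_{j-1})=\int_{\varphi-\theta_j}^{\varphi}\cot x\,dx$, it follows that
$$s_j\cot\varphi\le\log(\psi_j/N_0)\le s_j\cot\varphi+1 .$$
Also $\cot\varphi\ge1$ and $\theta_j\cot\varphi\le1/2$. Therefore
$$0.9\,\theta N_0e^{F_-}\le\nu_j\le\tfrac12e^{3/2}N_0e^{F_+}\le3N_0e^{F_+}.$$

Take $N_0=\lceil7ke^{-F_-}/(\delta\theta)\rceil$, so that $\nu_j\ge6.3k/\delta$. Starting from $\delta_0=0$, define
$$N_j=\lfloor\nu_je^{-\delta_{j-1}}\rfloor,\qquad\delta_j=\log(\nu_j/N_j).$$
If $\delta_{j-1}\le1$, then $N_j\ge k/\delta$ and $0\le\delta_j-\delta_{j-1}\le1/N_j\le\delta/k$. By induction $\delta_j\le j\delta/k$ for all $j$. Finally, $k\le\Lambda/\theta$ gives
$$M\le4kN_0e^{F_+}\le\frac{32k^2}{\delta\theta}e^B\le\frac{32\Lambda^2}{\delta\theta^3}e^B .$$

## Appendix B. Inscribed Polygons

Let $\mathbf u$ be the polygon joining, by shortest arcs, finitely many points taken in order along an acute curve $\mathbf g$. We show that $\Gamma(\mathbf u)\le\Gamma(\mathbf g)$ and $V(\mathbf u)\le V(\mathbf g)$. The argument for $V$ is the standard one for $p$-variation, adapted to the sphere.

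Each point of $\mathbf u$ is a nonnegative combination of two vertices, with coefficients summing to at least one. So any two points of $\mathbf u$ have inner product at least $\cos\Gamma(\mathbf g)>0$.

For a fixed point $\mathbf v$ of the polygon, $\mathbf u(t)\cdot\mathbf v$ is a positive sinusoid in arc length along each side. Hence $-\log(\mathbf u(t)\cdot\mathbf v)$ is convex there. Consider a sum in the definition of $V(\mathbf u)$, where we may assume both endpoints are included. By convexity, a partition point that is not a vertex can be moved to a vertex or merged with a neighbor without decreasing the sum. After finitely many moves all partition points are vertices, and the sum is then at most $V(\mathbf g)$.

## References

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 2022. arXiv:2001.07999.

I. Carmichael and J. S. Marron. Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767, 2017.

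E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proceedings of the American Mathematical Society*, 2019.

B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012. arXiv:0903.4817.

J. Giesen, J. Müller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. *NIPS*, 2012.

C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 2021. arXiv:1908.01089.

T. Hastie, S. Rosset, R. Tibshirani and J. Zhu. The entire regularization path for the support vector machine. *Journal of Machine Learning Research*, 2004.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012. arXiv:1205.0079.

E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019. arXiv:1810.05471.

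K. Ogawa, Y. Suzuki and I. Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. *ICML*, 2013.

H. Sagan. *Space-Filling Curves*. Springer, 1994.

Y. Shehu. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145, 2026.

D. Torralba. *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*. PhD thesis, Université Montpellier II, 1996.

J. Wang, P. Wonka and J. Ye. Scaling SVM and least absolute deviations via exact data reduction. *ICML*, 2014. arXiv:1310.7048.
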